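# Short Proofs of Rank Lower Bounds in Combinatorial Optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Chvátal, Cook, and Hartmann gave lower bounds on the cutting-plane rank of standard relaxations of nine combinatorial problems. We prove all nine bounds by short, self-contained arguments, and improve three of them. For the symmetric and asymmetric traveling-salesman problems on $n\ge 8$ cities, $\lfloor n/8\rfloor$ becomes $\lfloor n/4\rfloor-1$; in the symmetric case, the rank remains at least linear when all clique-tree inequalities are added. For the acyclic-subdigraph problem with $n$ sufficiently large, $10^{-8}n^{3/2}$ becomes $10^{-5}n^{3/2}$, and no theorem on random tournaments is needed.

## 1. INTRODUCTION

What keeps a fractional point alive through many rounds of cutting planes? How much must one know about a combinatorial problem in order to find such a point? We give two elementary criteria, which together yield the nine lower bounds of Chvátal, Cook, and Hartmann (1989). Their paper is called CCH below.

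A *cutting plane* for a set $Q\subseteq\mathbf R^N$ is an inequality $a^Tx\le b$ such that $a$ and $b$ are integral and $a^Tx<b+1$ throughout $Q$. Given a polytope $P$, put $P^{(0)}=P$, and let $P^{(j+1)}$ consist of the points of $P^{(j)}$ that satisfy all its cutting planes. These sets are convex and contain the convex hull $P_I$ of the integer points of $P$. The first $j$ with $P^{(j)}=P_I$ is the *rank* of $P$.

The relaxations in the following theorem are those of CCH. Each is defined in the section that treats it.

**THEOREM 1.1.** *For some constant $\varepsilon>0$, the following are lower bounds on the rank.*

1. *Stable sets: $\varepsilon n$ for arbitrarily large graphs with $n$ vertices and $12n$ edges, and $\frac13\ln n$ for arbitrarily large graphs with stability number two (Theorems 3.2 and 3.3).*
2. *Set covering: $\varepsilon m$ for arbitrarily large matrices with $m$ rows and two ones per row (Theorem 3.4).*
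3. *Set partitioning: the same, with three ones per row (Theorem 3.4).*
4. *Knapsack: $\varepsilon N$ for arbitrarily large instances with $N$ variables and nonnegative integer data below $4^N$ (Theorem 3.4).*
5. *Bipartite subgraphs: $(k-1)/2$ for complete graphs with at least $2k+1$ vertices (Theorem 4.1).*
6. *Maximum cut: the same (Theorem 4.1).*
7. *Acyclic subdigraphs: $10^{-5}n^{3/2}$ for the complete digraph on $n$ vertices, with $n$ sufficiently large (Theorem 5.1).*
8. *Asymmetric traveling salesman: $\lfloor n/4\rfloor-1$ for $n\ge8$ cities (Theorem 7.1).*
9. *Traveling salesman: the same, and $n/10-4$ after all clique-tree inequalities are added (Theorems 7.1 and 7.3).*

Parts 1–6 match CCH. Parts 7–9 improve their bounds $10^{-8}n^{3/2}$, $\lfloor n/8\rfloor$, and $n/(48\log_2n)-2$, by means of different examples. We also strengthen the accompanying bounds on proof length in parts 8 and 9, and we recover the four conjectures settled in CCH. Their Theorem 3.7, on a different stable-set relaxation, and their upper bounds are not treated here.

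The main savings are in the two longest arguments of CCH.

* For the traveling salesman, we take two circuits and $k$ further cities, each of which may join either circuit. One counting lemma then bounds both rank and proof length for all three relaxations. Only integer points are ever tested against the constraints.
* For acyclic subdigraphs, three marker vertices turn the problem into one about matrices of signs. A Hadamard matrix then replaces the theorem of Spencer (1980) and de la Vega (1983) on random tournaments. One short matrix estimate replaces Lemmas 5.2 and 5.3 and Theorem 5.4 of CCH.

For parts 1–6 we keep the combinatorial ideas of CCH. The gain there comes from measuring an inequality by its slack at a fixed point, which removes most of the computation.

Among later work, Cook and Dash (2001) extended the bound $\lfloor n/8\rfloor$ to Gomory–Chvátal cuts combined with semidefinite cuts. Rothvoß and Sanità (2012) followed a point along a line segment, as CCH do and as we shall, to obtain polytopes of quadratic rank in the unit cube. Other debts are recorded where they arise.

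Some conventions remain to be fixed. An inequality $a^Tx\le b$ is *valid* if $a,b$ are integral and it holds on $P_I$; thus every cutting plane for $P^{(j)}$ is valid. Its *depth* is the first $j$ for which it holds on $P^{(j)}$, and this is a lower bound on the rank. Its *slack* at a point $c$ is $b-a^Tc$. An affine map is *integral* if its matrix and constant term are integral. We write $\mathbf 1$ for the all-ones vector and $x(S)$ for $\sum_{i\in S}x_i$.

## 2. TWO LEMMAS

The first lemma says that inequalities with large slack make little progress. It is a variant of Lemma 2.1 of CCH; a similar geometric rate appears in Lemma 3 of Rothvoß and Sanità (2012).

**LEMMA 2.1.** *Let $c\in P_I$ and $\sigma>0$. Suppose that $c+v$ lies in $P^{(j)}$ and satisfies every valid inequality whose slack at $c$ is less than $\sigma$. Then*

$$c+\Big(\frac{\sigma}{\sigma+1}\Big)^{i}v\in P^{(j+i)}\qquad(i=0,1,2,\dots).$$

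*In particular, $c+\theta v\in P^{(j+i)}$ whenever $0<\theta<1$ and $0\le i\le\sigma\ln(1/\theta)$.*

*Proof.* Put $x=c+v$ and $x'=(\sigma x+c)/(\sigma+1)$. By convexity, $x'$ lies in $P^{(j)}$ and satisfies every valid inequality with slack less than $\sigma$ at $c$. For any other cutting plane $a^Tx\le b$ of $P^{(j)}$,

$$(\sigma+1)(a^Tx'-b)=\sigma(a^Tx-b)-(b-a^Tc)<\sigma-\sigma=0 .$$

Hence $x'\in P^{(j+1)}$, and the step can be repeated from $x'$. The last assertion follows from convexity and $\sigma/(\sigma+1)\ge e^{-1/\sigma}$. ∎

The second lemma, which is Lemma 2.2 of CCH, is needed only for Theorem 3.4.

**LEMMA 2.2.** *If $f$ is an integral affine map and $f(P)\subseteq Q$, then $f(P^{(j)})\subseteq Q^{(j)}$ for all $j$.*

*Proof.* Given the inclusion for $j$, substituting $f(x)$ into a cutting plane for $Q^{(j)}$ produces a cutting plane for $P^{(j)}$. The inclusion for $j+1$ follows. ∎

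## 3. STABLE SETS, COVERS, PARTITIONS, AND KNAPSACKS

Let $G$ be a graph with $n$ vertices and stability number $\alpha$. Its stable-set relaxation $P$ is

$$x\ge0,\qquad x(C)\le1\quad\text{for every clique }C. \tag{3.1}$$

CCH use graphs supplied by Erdős (1961, 1962). The following versions of his results suffice, and we include their standard proofs.

**LEMMA 3.1.** *There are arbitrarily large graphs of each of these kinds:*

(a) *with $n$ vertices, $12n$ edges, and $\alpha<n/4$, in which every subgraph on at most $10^{-6}n$ vertices is 3-colorable;*

(b) *with $n$ vertices, $\alpha=2$, and clique number $O(n^{2/3}\ln n)$.*

*Proof.* (a) Draw $12n$ edges at random without replacement. For large $n$, a set of $\lceil n/4\rceil$ vertices contains at least $1/17$ of all pairs. So the probability that some such set is stable is at most $2^n(16/17)^{12n}$, which tends to zero.

A graph that is not 3-colorable has a subgraph of minimum degree at least three. This subgraph has $q\ge4$ vertices and at least $l=\lceil 3q/2\rceil$ edges. For $q\le10^{-6}n$, the probability that some $q$ vertices span $l$ or more edges is at most

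$$\binom nq\binom{12n}{l}\Big(\frac qn\Big)^{2l}\le\Big(\frac{en}q\Big)^q\Big(\frac{8eq}n\Big)^{3q/2}\le2^{-q}.$$

These bounds sum to at most $1/8$.

(b) On $N$ vertices, choose edges independently with probability $p=N^{-2/3}$. The expected number of triangles is below $N/6$. The expected number of stable sets of size $q=\lceil3N^{2/3}\ln N\rceil$ is at most $(Ne^{-p(q-1)/2})^q$, which tends to zero. Take an outcome with at most $N/2$ triangles and no such stable set, delete a vertex from each triangle, and pass to the complement. ∎

**THEOREM 3.2.** *For some constant $\varepsilon_0>0$, the inequality $\mathbf 1^Tx\le\alpha$ has depth at least $\varepsilon_0n$ for all sufficiently large graphs of kind* (a).

*Proof.* Put $s=\lfloor10^{-6}n\rfloor\ge4$. No clique has four vertices, so $\frac13\mathbf 1\in P$. Let $a^Tx\le b$ be valid with $b<s/3$. Any $s$ vertices include a stable set of size at least $s/3$, so fewer than $s$ coefficients of $a$ are positive. The corresponding vertices split into three stable sets, whence $a^T\mathbf 1\le3b$.

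Thus Lemma 2.1 applies with $c=0$, $v=\frac13\mathbf 1$, and $\sigma=s/3$. It gives $\frac14\mathbf 1\in P^{(i)}$ for $i\le(s/3)\ln(4/3)$, while $n/4>\alpha$. ∎

**THEOREM 3.3.** *The inequality $\mathbf 1^Tx\le2$ has depth greater than $\frac13\ln n$ for all sufficiently large graphs of kind* (b).

*Proof.* Let $\omega$ be the clique number. A valid inequality with $b<1$ has $b=0$ and $a\le0$. So Lemma 2.1 applies with $c=0$, $v=\mathbf 1/\omega$, and $\sigma=1$, giving $2^{-i}\mathbf 1/\omega\in P^{(i)}$. The depth is therefore at least $\log_2(n/(2\omega))\ge(\frac13-o(1))\log_2n$. ∎

The next three problems are reached by the reductions of CCH. Take a large graph of kind (a), put $m=12n$, and let $A$ be its $m\times n$ edge–vertex incidence matrix. With all variables confined to $[0,1]$, consider

$$Ax\ge\mathbf 1, \tag{3.2}$$

$$Ax+y=\mathbf 1, \tag{3.3}$$

$$g(x,y):=\sum_{i=1}^m4^{i-1}\big((Ax+y)_i-1\big)\le0. \tag{3.4}$$

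The first is a set-covering system with two ones per row and at most $m$ columns. The second is a set-partitioning system with three ones per row and between $m$ and $2m$ columns. The third, with its constant term moved to the right, is a knapsack constraint in $N=13n$ variables with nonnegative integer data below $4^N$.

**THEOREM 3.4.** *Each of these three polytopes has rank at least $\varepsilon_0n$.*

*Proof.* Map $P$ into the first by $x\mapsto\mathbf 1-x$, and into the other two by $x\mapsto(x,\mathbf 1-Ax)$. The respective inequalities

$$\mathbf 1^T(\mathbf 1-x)\le\alpha,\qquad \mathbf 1^Tx\le\alpha,\qquad \mathbf 1^Tx+n\,g(x,y)\le\alpha$$

are valid. For the third, note that a feasible zero-one point has either $g\le-1$, which suffices, or $g=0$, which forces (3.3) by uniqueness of base-four expansions. All three inequalities pull back to $\mathbf 1^Tx\le\alpha$. Now use Lemma 2.2 and Theorem 3.2. ∎

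## 4. BIPARTITE SUBGRAPHS AND MAXIMUM CUTS

Let $E$ be the edge set of a complete graph. The bipartite-subgraph relaxation consists of the points of $[0,1]^E$ with

$$x(C)\le|C|-1\quad\text{for every odd circuit }C. \tag{4.1}$$

The maximum-cut relaxation consists of those with

$$x(B)-x(C\setminus B)\le|B|-1\quad\text{for every circuit $C$ and every $B\subseteq C$ of odd size.} \tag{4.2}$$

Let $P$ be either polytope. It contains $\frac23\mathbf 1$ and the incidence vectors of all cuts. Averaging the cuts shows that $c=\frac12\mathbf 1$ lies in $P_I$. The linear growth in the next theorem was conjectured, for (4.1), by Barahona, Grötschel, and Mahjoub (1985).

**THEOREM 4.1.** *Let $K$ be the edge set of a complete subgraph on $2k+1$ vertices. Relative to either relaxation, $x(K)\le k(k+1)$ has depth at least $(k-1)/2$.*

The contraction in the proof comes from Theorem 4.2 of CCH, a weighted form of the bound of Edwards (1973).

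*Proof.* For a positive integer $q$, put $x_q=\frac12(1+1/q)\mathbf 1$. We claim that $x_q$ satisfies every valid inequality $a^Tx\le b$ whose slack at $c$ is less than $q/4$.

Regard $a$ as a weighting of the edges. As long as some edge has nonpositive weight, contract it, adding the weights of parallel edges. This ends with $p$ vertices and a total weight $m$ satisfying $m\ge a^T\mathbf 1$ and $m\ge\binom p2$. A random split into $\lfloor p/2\rfloor$ and $\lceil p/2\rceil$ vertices cuts each remaining edge with probability at least $\frac12(1+1/p)$. Hence

$$b\ge\tfrac12(1+1/p)\,m .$$

The slack at $c$ is thus at least $m/(2p)\ge(p-1)/4$, so $p\le q$. The same display now gives $b\ge a^Tx_q$, as claimed.

By Lemma 2.1 with $\sigma=q/4$, if $x_q\in P^{(j)}$ then $x_{q+4}\in P^{(j+1)}$. Since $x_3\in P$, we get $x_{4j+3}\in P^{(j)}$ for all $j$. This point satisfies $x(K)\le k(k+1)$ only if $4j+3\ge2k+1$. ∎

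## 5. ACYCLIC SUBDIGRAPHS

Let $D$ be the arc set of the complete digraph on $n$ vertices, and let $P$ consist of the points of $[0,1]^D$ with

$$x(C)\le|C|-1\quad\text{for every directed circuit }C, \tag{5.1}$$

including circuits of length two. Its integer points are the acyclic sets of arcs. We identify a linear order of the vertices with the set of arcs $st$ such that $s$ precedes $t$.

**THEOREM 5.1.** *For all sufficiently large $n$, the rank of $P$ exceeds $10^{-5}n^{3/2}$.*

Two lemmas precede the proof. A *sign vector* is a vector with entries $\pm1$. Up to its constant, the first lemma is a consequence of the $4/3$ inequality of Littlewood (1930); integrality permits a quick direct proof.

**LEMMA 5.2.** *If $A$ is an integer matrix and $\xi^TA\eta\le\gamma$ for all sign vectors $\xi,\eta$, then $\sum|A_{uw}|\le2(2\gamma)^{4/3}$.*

*Proof.* For a row $r$ of $A$ and a uniformly random sign vector $\eta$, put $X=r\eta$. Expanding gives $\mathbb EX^2=\|r\|_2^2$ and $\mathbb EX^4\le3\|r\|_2^4$. Hölder's inequality $(\mathbb EX^2)^3\le(\mathbb E|X|)^2\,\mathbb EX^4$ then gives Khintchine's bound $\|r\|_2\le2\,\mathbb E|X|$. Since $\|A\eta\|_1\le\gamma$ for every $\eta$, the Euclidean norms of the rows sum to at most $L=2\gamma$. By symmetry, so do those of the columns.

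A row with $\|r\|_2\le L^{1/3}$ has $\|r\|_1\le\|r\|_2^2\le L^{1/3}\|r\|_2$, because it is integral. Such rows therefore contribute at most $L^{4/3}$ to $\sum|A_{uw}|$. At most $L^{2/3}$ rows remain. By the Cauchy–Schwarz inequality within each column, they also contribute at most $L^{1/3}\cdot L$. ∎

Now choose three *markers* $p_1,p_2,p_3$, and divide the other vertices into sets $U$ and $W$ as equally as possible. For a real $U\times W$ matrix $Y$, define the point $x(Y)$ by requiring $x_{st}+x_{ts}=1$ for all $s\ne t$ and

$$\begin{gathered}
x_{p_1p_2}=x_{p_2p_3}=x_{p_1p_3}=x_{up_3}=x_{p_1w}=1,\\
x_{up_1}=x_{up_2}=x_{wp_2}=x_{wp_3}=x_{uu'}=x_{ww'}=\tfrac12,\\
x_{wu}=\tfrac14(1+Y_{uw})
\end{gathered}$$

for distinct $u,u'\in U$ and distinct $w,w'\in W$. The next lemma is related to the result of Maksimenko (2017) that Boolean quadric polytopes are faces of linear ordering polytopes.

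**LEMMA 5.3.** *The point $x(Y)$ lies in $P_I$ if and only if $Y$ is a convex combination of matrices $\xi\eta^T$, where $\xi,\eta$ are sign vectors.*

*Proof.* Sign vectors $\xi,\eta$ split $U$ into $U^+,U^-$ and $W$ into $W^+,W^-$. Consider orders of the form

$$U^-<p_1<W^+<p_2<U^+<p_3<W^- . \tag{5.2}$$

In such an order, the coordinate $wu$ equals $\frac14(1+\xi_u)(1+\eta_w)$.

Given $\xi,\eta$, choose between $(\xi,\eta)$ and $(-\xi,-\eta)$ by a fair coin, form (5.2), and shuffle each block uniformly. The mean of this random order is $x(\xi\eta^T)$. Since $x(\cdot)$ is affine, the "if" part follows.

Conversely, let $x(Y)$ be the mean of a random acyclic set. Because $x_{st}+x_{ts}=1$, this set is always a linear order. The marker coordinates show that $p_1<p_2<p_3$, that no $u$ falls between $p_1$ and $p_2$ or after $p_3$, and that no $w$ falls before $p_1$ or between $p_2$ and $p_3$. So the order has the form (5.2). The same coordinates show that each sign has mean zero. Taking the mean of the coordinate $wu$ now gives $Y_{uw}=\mathbb E\,\xi_u\eta_w$. ∎

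*Proof of Theorem 5.1.* Let $h$ be the largest power of two with $2h\le n-3$; for large $n$, we have $h\ge n/5$. Let $H$ be a Hadamard matrix of order $h$, such as a tensor power of $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$, padded with zeros to size $U\times W$. Put

$$t=2h^{-1/2},\qquad c=x(0),\qquad c+v=x(tH),\qquad \sigma=(8t)^{-3}=h^{3/2}/4096 .$$

Lemma 5.3 gives $c\in P_I$.

Let $a^Tx\le b$ be valid, with slack $\beta<\sigma$ at $c$, and set $A_{uw}=a_{wu}-a_{uw}$. Evaluating the inequality at $x(\xi\eta^T)$ gives $\xi^TA\eta\le4\beta$ for all sign vectors. By Lemma 5.2,

$$a^Tv=\frac t4\sum A_{uw}H_{uw}\le8t\beta^{4/3}\le\beta .$$

Thus $c+v$ satisfies the inequality. Every constraint of $P$ has slack at most $n$ at $c$, and $n<\sigma$ for large $n$; so this also proves $c+v\in P$. As $\ln(5/3)>\frac12$, Lemma 2.1 gives $x(\frac35tH)\in P^{(i)}$ for all $i\le\sigma/2$.

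On the other hand, $H$ has operator norm $\sqrt h$ and is supported on $h$ rows and $h$ columns. Its entrywise inner product with any $\xi\eta^T$ is therefore at most $h^{3/2}$ (Lindsey's bound). Its inner product with $\frac35tH$ is $\frac65h^{3/2}$. By Lemma 5.3, $x(\frac35tH)\notin P_I$. Hence the rank exceeds

$$\sigma/2\ge(n/5)^{3/2}/8192>10^{-5}n^{3/2}. \qquad ∎$$

Lemma 2.1 also gives the bound by which CCH settled Jünger's conjecture, using the same points as theirs. Take distinct vertices $s_1,t_1,\dots,s_k,t_k$. Let $v$ be the incidence vector of the arcs $s_it_i$, and $w$ that of the arcs $t_is_j$ with $i\ne j$.

**THEOREM 5.4.** *The fence inequality $(v+w)^Tx\le k(k-1)+1$ has depth at least $\log_2k-1$.*

*Proof.* Every directed circuit in the support of $v+w$ uses at least two arcs $s_it_i$. Hence $w+\frac12v\in P$, and $w$ stays acyclic when any one of these arcs is added. A valid inequality with slack less than one at $w$ is tight there, so its coefficients on these arcs are nonpositive, and $w+\frac12v$ satisfies it. Lemma 2.1 with $c=w$ and $\sigma=1$ gives $w+2^{-i-1}v\in P^{(i)}$. This point satisfies the fence inequality only if $k\le2^{i+1}$. ∎

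## 6. CUTTING-PLANE PROOFS AND A THIRD LEMMA

Let $P$ be given by finitely many inequalities, called its *constraints*; an equation counts as two inequalities. A *cutting-plane proof* is a sequence of *lines* $a^Tx\le b$ with $a$ integral. For each line, some nonnegative combination of constraints and earlier lines must have the form $a^Tx\le b'$ with $\lfloor b'\rfloor\le b$. The sequence proves its last line, and its *length* is the number of lines.

Given a map $z:\mathbf R^k\to\mathbf R^N$, say that an inequality *rejects* $y$ if $z(y)$ violates it. The next lemma reduces both depth and length to counting rejections. Its induction comes from Lemma 7.2 of CCH, and its use of sparse multipliers from their Lemma 7.1. The added ingredient is the counting hypothesis, which starts the induction through antipodal pairs.

**LEMMA 6.1.** *Let $z$ be an integral affine map, and let $M\ge1$. Suppose that each constraint of $P$ rejects at most $M$ points of $\{0,1\}^k$. If a valid inequality rejects all $2^k$ points, then its depth is at least $k-1-\log_2M$, and every cutting-plane proof of it has length at least $2^k/((k+1)M)$.*

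*Proof.* Put $d=\lfloor\log_2M\rfloor+2$. For the depth bound we may assume $d\le k$. We show by induction on $j$ that $z$ maps the center of every $(d+j)$-dimensional face of $[0,1]^k$ into $P^{(j)}$.

A $d$-dimensional face has $2^{d-1}>M$ antipodal pairs of vertices. Each constraint therefore accepts both members of some pair, and hence accepts the center. This settles $j=0$.

Now let $y$ be the center of a face $F$ of dimension $d+j+1$. It is the average of the centers of the facets of $F$, so $z(y)\in P^{(j)}$. Suppose that a cutting plane $a^Tx\le b$ for $P^{(j)}$ rejects $y$, and put $g=a^Tz(\cdot)-b$. Then $0<g(y)<1$ and $2g(y)$ is an integer, so $g(y)=\frac12$. Since $g$ has integer coefficients, it cannot be constant on $F$. Moving a suitable coordinate of $y$ from $\frac12$ to $0$ or $1$ thus raises $g$ to at least $1$. The new point is the center of a facet of $F$, so its image lies in $P^{(j)}$, a contradiction. This completes the induction.

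The given inequality rejects the center of the cube, whose image lies in $P^{(k-d)}$. Its depth is therefore at least $k-d+1$.

For the length bound, work in the $(k+1)$-dimensional space of affine functions of $y$. By Carathéodory's theorem for cones, the function $b'-a^Tz(y)$ belonging to a line is a nonnegative combination of the slack functions of at most $k+1$ constraints and earlier lines. If the line rejects an integer point $y$, then $a^Tz(y)\ge\lfloor b'\rfloor+1>b'$, so one of these selected inequalities rejects $y$ too.

Charge each $y\in\{0,1\}^k$ to the first line that rejects it. A selected inequality rejecting $y$ must then be a constraint. Hence each line is charged at most $(k+1)M$ times. ∎

## 7. THE TRAVELING SALESMAN

Consider the complete graph on a set $V$ of $n$ vertices, and let $\delta W$ be the set of edges with exactly one end in $W$. The subtour relaxation is

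$$0\le x\le\mathbf 1,\qquad x(\delta\{v\})=2\ \ (v\in V),\qquad x(\delta W)\ge2\ \ (\emptyset\ne W\subsetneq V). \tag{7.1}$$

In the asymmetric version, the variables belong to arcs, and the degree equations say that every indegree and outdegree is one. There, $x(S)$ for a set $S$ of edges means the sum over both orientations of those edges. In both versions, the integer points are the tours.

We use the following *insertion cube*, suggested by the pairs of circuits in Theorem 8.5 of CCH. Take vertex-disjoint directed circuits $A$ and $B$ that cover all vertices except $v_1,\dots,v_k$. Choose $k$ distinct arcs $a_ib_i$ of $A$ and $k$ distinct arcs of $B$. For $y\in\{0,1\}^k$, insert $v_i$ into $a_ib_i$ if $y_i=1$, and into the $i$th chosen arc of $B$ if $y_i=0$. Let $z(y)$ be the incidence vector of the resulting pair of circuits. In the symmetric case, forget the directions and count edges with multiplicity.

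The insertions do not interact, so $z$ is an integral affine map. Moreover,

$$\text{each constraint of either relaxation rejects at most one point of }\{0,1\}^k. \tag{7.2}$$

Indeed, the degree equations always hold. The constraint for $W$ fails only when $W$ is the vertex set of one of the two circuits, and that set determines $y$. An upper bound fails only in the symmetric case, when one circuit has two vertices and receives no insertion; this too determines $y$.

Chvátal (1973) conjectured that the rank of (7.1) tends to infinity. To prove this, let $n\ge8$ and $k=\lfloor n/4\rfloor$. Take $A=a_1b_1a_2b_2\cdots a_kb_k$, which leaves $n-3k\ge k$ vertices for $B$. Let $L$ consist of the $k$ edges $b_ia_{i+1}$, with subscripts modulo $k$. Let $F$ consist of all edges that meet $A$, other than the edges of $A$ and the edges $a_iv_i$, $b_iv_i$. Consider the inequality

$$x(L)-x(F)\le k-1. \tag{7.3}$$

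**THEOREM 7.1.** *For $n\ge8$ and either relaxation, inequality* (7.3) *is valid and has depth at least $\lfloor n/4\rfloor-1$. Every cutting-plane proof of it has length at least $2^{\lfloor n/4\rfloor}/(\lfloor n/4\rfloor+1)$.*

*Proof.* A tour violating (7.3) would contain all of $L$ and avoid $F$. For each $i$, it would then contain either $a_ib_i$ or both $a_iv_i$ and $v_ib_i$. These edges and $L$ form a circuit that misses $B$, which is impossible. So (7.3) is valid. It rejects every point of $\{0,1\}^k$, and Lemma 6.1 applies with $M=1$ by (7.2). ∎

For every $n\ge8$, these bounds are at least the bounds $\lfloor n/8\rfloor$ and $2^{n/8}/(3n)$ of CCH.

We turn to the inequalities of Grötschel and Pulleyblank (1986). A *clique tree* is a family of subsets of $V$, consisting of pairwise disjoint *handles* and pairwise disjoint *teeth*, whose intersection graph is a tree. Each handle $H$ meets an odd number $n_H\ge3$ of teeth. Each tooth has between $2$ and $n-2$ vertices, at least one of them in no handle. If there are $s$ teeth, the degree equations allow the *clique-tree inequality* to be written as

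$$\sum_Hx(\delta H)+\sum_Tx(\delta T)\ge\sum_H(n_H+1)+2s. \tag{7.4}$$

Partition each tooth into *cells*: its nonempty intersections with handles, and its remainder. CCH draw on Grötschel and Pulleyblank's derivation of (7.4) to learn which subtours can violate it. The usual parity argument for combs gives what we need directly.

**LEMMA 7.2.** *If a nonnegative integer vector $x$ satisfies the degree equations and violates* (7.4), *then $x(\delta W)=0$ for some nonempty union $W$ of cells of a single tooth.*

*Proof.* Every $x(\delta W)$ is even. Suppose that $x(\delta W)\ge2$ for all the unions in question. Call an intersecting pair $(H,T)$ *loose* if $x$ uses no edge between $T\cap H$ and $T\setminus H$.

A tooth in $l$ loose pairs splits into $l+1$ nonempty unions of cells with no used edges between them, so $x(\delta T)\ge2+2l$. A handle in $l$ loose pairs has $x(\delta H)\ge n_H-l$. Using parity when $l=0$, we get $x(\delta H)\ge n_H+1-2l$. In the sum of all these bounds, the loose pairs cancel and (7.4) results. ∎

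In particular, every tour satisfies (7.4).

**THEOREM 7.3.** *Let $n\ge8$, and add all clique-tree inequalities to the symmetric relaxation* (7.1). *Then* (7.3) *has depth at least $n/10-4$, and every cutting-plane proof of it has length at least $2^{n/10}/(4n)$.*

*Proof.* Use the cube of Theorem 7.1, and fix a clique tree. If its inequality rejects $y\in\{0,1\}^k$, then by Lemma 7.2 one circuit of $z(y)$ spans a union of cells of a tooth $T$. This tooth contains all vertices of $A$ or all vertices of $B$, and in each case there is at most one such tooth.

Fix one of the two cases. Suppose that $T$ meets $t$ handles and contains $u$ of the vertices $v_i$. The vertex set of the circuit determines $y$, so there are at most $\min(2^{t+1},2^u)$ possibilities for $y$. The $t$ handles meet at least $2t$ other teeth, which are distinct because the intersection graph is a tree. Hence

$$4t\le n-|T|\le n-k-u,$$

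and $\min(t,u)\le(n-k)/5$.

Counting both cases, we may take $M=2^{(n-k)/5+2}$ in Lemma 6.1. Since $k\ge(n-3)/4$, we have $k-\log_2M\ge n/10-3$. As $k+1\le n/2$, both bounds follow. ∎

Finally, Grötschel and Pulleyblank suggested that clique-tree inequalities themselves have unbounded depth. CCH obtained a lower bound of order $k/\log k$ for a clique tree with $k$ handles and $5k+1$ vertices. Enlarging its central tooth gives a linear bound.

**THEOREM 7.4.** *For $k\ge3$ and $n\ge6k$, there is a clique tree with $k$ handles and $6k$ vertices whose inequality has depth at least $k-1$ relative to the symmetric relaxation* (7.1). *Every cutting-plane proof of this inequality has length at least $2^k/(k+1)$.*

*Proof.* Form an insertion cube in which $B$ has $k$ vertices and $A$ contains $k$ vertex-disjoint paths $a_i'a_ib_ib_i'$. Take the handles $\{a_i,b_i,v_i\}$, the small teeth $\{a_i',a_i\}$ and $\{b_i,b_i'\}$, and one central tooth consisting of the vertices of $B$ and all the $v_i$. The right side of (7.4) is $8k+2$.

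At any $z(y)$ with $y\in\{0,1\}^k$, the small teeth contribute $4k$ to the left side. If $y_i=1$, the $i$th handle contributes $2$, and the edges at $v_i$ contribute $2$ to the central tooth. If $y_i=0$, these contributions are $4$ and $0$. The left side is thus always $8k$, and Lemma 6.1 applies with $M=1$ by (7.2). ∎
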